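\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}

\title{\bf Safe Reinforcement Learning with $p$-Safety at Every Instant\\ and Minimax Regret up to Logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study online learning in a Markov decision process that stops at a target set or at a forbidden set. Mazumdar, Wisniewski and Bujorianu showed how to keep the probability of hitting the forbidden set below a level $p$ in each episode. That probability is evaluated at the start of the episode, and it can be much larger later on. We give a polynomial-time algorithm that, with high confidence, keeps the conditional probability below $p$ at every instant of every episode. Under the same assumptions, its regret over $K$ episodes against the best policy with this property is $\tilde O(B\sqrt{|H||\cA|K/p})$, where $H$ is the set of non-terminal states, $\cA$ is the set of actions and $B$ bounds the total reward. The bound has no lower-order term, and we prove that it is optimal up to logarithms. The level may depend on the state, so the original problem is a special case. We also show that the safe actions assumed in the model cannot be replaced by a strictly safe baseline policy without an exponential cost.
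\end{abstract}

\section{Introduction}
A reinforcement learning (RL) agent has to try actions before it knows what they do. In a safety-critical system, it must do so while keeping the chance of an accident small. For reach-avoid tasks, this requirement is formalized by $p$-safety \cite{WB}: the probability of reaching a forbidden set before a target set must be at most $p$. Learning algorithms usually impose this requirement at the initial state. It is then an average over all the ways in which the episode may unfold. A robot can meet it and still, halfway through its task, commit to a route on which a collision is almost certain. An operator who watches the robot would want the risk to be at most $p$ whenever it is assessed. We show that this stronger guarantee can be maintained throughout learning, and that in the worst case it costs no more regret than the usual one, up to logarithms.

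\par\textit{Related literature:} Our starting point is the work of Mazumdar, Wisniewski and Bujorianu \cite{MWB}. Its main result (Theorem~2 there) states that the policies computed by an optimistic linear program are $p$-safe at the initial state with high probability. No regret bound is given. The sequel \cite{MWB2} derives regret bounds and allows non-terminal unsafe states, again with safety at the initial state.

For finite-horizon constrained Markov decision processes (MDPs), safety in each episode is obtained in \cite{Liu,Bura,Yu}, and with adversarial losses in \cite{Stradi,Zuo}. With horizon $T$, $n$ states per step and a baseline policy of margin $\delta$, the bound of \cite{Yu} is
\[
\tilde O\big(\delta^{-1}T^{5/2}n\sqrt{|\cA|K}+\delta^{-2}T^5n^3|\cA|\big).
\]
The recent paper \cite{Zuo} sharpens the dependence on the margin, and its leading term is also linear in the number of states. These works cover general costs, but they constrain only the expectation at the start of an episode. Step-wise constraints \cite{Amani,Zuo2} apply at each instant, but they concern the immediate cost of an action. The quantity that we constrain depends on the whole future of the process.

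It has long been known that a constrained optimal policy can be unacceptable from the viewpoint of a later state \cite{Haviv}. See \cite{Misra} for this issue in the context of $p$-safety, and \cite{Chow} for dynamic programming with risk budgets in a known model. We are not aware of an earlier regret bound for learning under $p$-safety at every instant.

\par\textit{Contributions:} We keep the model and the assumptions of \cite{MWB} and prove the following.
\begin{itemize}
\item With high probability, our algorithm is $p$-safe at every instant of every episode (Theorem~\ref{thm:safe}). The safety level can be any positive function of the state. One choice of this function gives the safety guarantee of \cite{MWB}.
\item Its regret is $\tilde O(B\sqrt{|H||\cA|K/p_*})$ for every $K$, where $p_*$ is the smallest level (Theorem~\ref{thm:regret}). For a finite-horizon reach-avoid problem with safe actions and rewards in $[0,1]$, this is $\tilde O(T^{3/2}\sqrt{n|\cA|K/p})$. With the constraint at the initial state only, it improves the leading term displayed above, where $\delta=p$, by a factor $T\sqrt{n/p}$, and it removes the second term.
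\item The rate is optimal up to logarithms, even among algorithms that need only be safe at the initial state (Theorem~\ref{thm:lower}).
\item The two notions of safety differ in the prior knowledge that they need. A strictly safe baseline policy suffices for polynomial regret under the usual notion. Under ours, it can leave the regret linear for exponentially many episodes (Proposition~\ref{prop:exp}).
\end{itemize}

We use several known ideas. The planner is a form of convex hull value iteration \cite{BN}. Mixing an optimistic policy with a baseline at the start of an episode appears in \cite{Stradi,Zuo}, and summing variances along a trajectory is as in \cite{Azar}. Confidence intervals are checked on reusable held-out data, following \cite{Dwork,Rogers}, and their total width is bounded by the profile-counting method of \cite{Zhang}. There are two new steps. The first is a rule for abandoning a plan in mid-episode, whose cost we bound with no dependence on the length of the episode. The second is the combination of held-out checks with profile counting. Profile counting controls estimation errors only in aggregate, whereas safety at every instant needs a correct interval at each state separately.

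Section~\ref{sec:background} sets up the problem. Section~\ref{sec:learning} contains the algorithm and all the results. Section~\ref{sec:example} revisits the example of \cite{MWB}, and Section~\ref{sec:conclusion} lists some open questions.

\section{Background and Problem Formulation}\label{sec:background}
Let $\cX$ and $\cA$ be finite sets of states and actions. The states are divided into a target set $E$, a forbidden set $U$ and a taboo set $H$. The transition probabilities $P(x,a,y)$ are unknown, and the rewards $r(x,a)\in\mathbb R$ are known. We write $\tau_D$ for the hitting time of a set $D$. The process $(X_t,A_t)$ stops at $\tau=\tau_{E\cup U}$, which is almost surely finite under every policy. Policies may be randomized and may depend on the history. The safety function and the value of a policy $\pi$ are
\[
S_\pi(x)=\Pb^x_\pi[\tau_U<\tau_E],\qquad J_\pi(x)=\Ex^x_\pi\sum_{t<\tau}r(X_t,A_t).
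\]
We also call $S_\pi(x)$ the risk of $\pi$. Put $d=|H|$ and $Z=|H||\cA|$. For a pair $z=(x,a)\in H\times\cA$ and $f:\cX\to[0,1]$, let $P_zf$ and $\sigma_z(f)$ be the mean and the standard deviation of $f$ under $P(x,a,\cdot)$.

A \emph{safety level} is a function $p:H\to(0,1]$. We set $p_*=\min_{x\in H}p(x)$, and $p=1$ on $E\cup U$.

\begin{defn}[$p$-safety at every instant]
A policy $\pi$ started at $x$ is \emph{$p$-safe at every instant} if, for all $t\ge0$,
\[
\Pb^x_\pi[\tau_U<\tau_E\mid X_0,A_0,\dots,A_{t-1},X_t]\le p(X_t)\quad\text{almost surely on }\{t<\tau\}.
\]
The set of these policies is denoted by $\Pi(x)$.
\end{defn}

\begin{assum}\label{as:safe}
For each $x\in H$, a safe action $a^{safe}(x)$ is known, that is, an action with $P(x,a^{safe}(x),y)=0$ for all $y\in U$.
\end{assum}
\begin{assum}\label{as:tau}
There is $\tau_{max}<\infty$ such that $\tau\le\tau_{max}$ almost surely, for every policy and every initial state.
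\end{assum}
\begin{assum}\label{as:B}
A number $B>0$ is known such that $\Ex^x_\pi\sum_{t<\tau}|r(X_t,A_t)|\le B$ for all $x$ and $\pi$.
\end{assum}

The safe actions are an input of the algorithm in \cite{MWB}, and Assumption~\ref{as:tau} is made there as well. That paper also assumes a known upper bound on $\tau_{max}$, and this bound times $\max|r|$ is a valid $B$.

The \emph{baseline policy} $\pi^S$ always takes the safe action. It has risk zero, so $\pi^S\in\Pi(x)$ for all $x\in H$. Draw an edge from $x\in H$ to $y\in H$ if $P(x,a,y)>0$ for some $a$. Under Assumption~\ref{as:tau} this graph has no cycle, since the uniformly random policy could traverse a cycle arbitrarily often. Hence no state is visited twice in an episode, and $\tau\le d$. The learner does not know the graph.

\medskip\noindent\textbf{Problem $\mathcal P$:} We are given an initial state $\bar x\in H$, a number of episodes $K\ge2$ and $w\in(0,1)$. Choose policies $\pi_1,\dots,\pi_K$, each on the basis of the earlier episodes, so that with probability at least $1-w$ they all lie in $\Pi(\bar x)$ and the regret
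\[
\mathcal R(K)=\sum_{k=1}^K\big(J^*-J_{\pi_k}(\bar x)\big),\qquad J^*=\sup_{\pi\in\Pi(\bar x)}J_\pi(\bar x),
\]
is small.

\begin{rem}\label{rem:special}
Suppose that $p(x)=1$ for all $x\neq\bar x$. Since $\bar x$ is visited only at time $0$, the constraint reduces to $S_\pi(\bar x)\le p(\bar x)$, which is the constraint of \cite{MWB}. If instead $p$ is constant, then $\Pi(\bar x)$ contains every stationary policy for which all states of $H$ are $p$-safe.
\end{rem}

\section{Safe Policy Learning}\label{sec:learning}
We first explain the role of the safe actions. We then design a policy from given confidence intervals, construct the intervals from data, and prove a matching lower bound.

\subsection{Probabilistic Safety at Every Instant}
When only the initial state is constrained, a baseline with margin $\delta$ allows the learner to run any policy with probability $\delta$. Under our constraint, the learner may have to randomize again at each step, and the probabilities multiply.

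\begin{prop}\label{prop:exp}
Let $n\ge3$ and $p\equiv1/2$. There are two MDPs with $n+1$ taboo states and two actions, satisfying Assumptions~\ref{as:tau} and~\ref{as:B} with $B=1$, with the following properties. A known stationary policy has risk $\frac12-\frac1{4n}$ at every taboo state of both. If $K\le2^{n-3}$ and an algorithm keeps all its policies in $\Pi(\bar x)$ with probability at least $3/4$ in the second MDP, then $\mathcal R(K)\ge K/4$ with probability at least $1/2$ in the first.
\end{prop}
\begin{proof}
Let $H=\{1,\dots,n+1\}$, $\bar x=1$ and $s=\frac12-\frac1{4n}$. The action \emph{exit} leads to $U$ with probability $s$ and to $E$ otherwise. At $i\le n$, the action \emph{go} leads to $U$ with probability $\frac1{2n}$ and to $i+1$ otherwise. At $n+1$, it leads to $E$ in the first MDP and to $U$ in the second. This last pair has reward $1$, and all other rewards are $0$. In the first MDP, always choosing \emph{go} is $p$-safe at every instant, so $J^*\ge1/2$.

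Take $\pi\in\Pi(\bar x)$ in the second MDP. Let $q_i$ be the probability of reaching $i$, and let $D_i=\Pb[\text{reach $i$ and end in $U$}]-sq_i$. Safety at $i$ gives $D_i\le q_i/(4n)$. Also $D_{n+1}\ge0$, and for $i\le n$,
\[
D_i=D_{i+1}+\frac{1-s}{2n}\,\Pb[\text{reach $i$ and choose \emph{go}}]\ge D_{i+1}+\frac{q_{i+1}}{4n}\ge2D_{i+1}.
\]
Thus $\frac1{4n}\ge D_1\ge2^{n-1}D_n\ge2^{n-1}\frac{q_{n+1}}{4n}$, that is, $q_{n+1}\le2^{1-n}$.

Consider the event that every $\pi_k$ has $q_{n+1}\le2^{1-n}$ and that state $n+1$ is never visited. In the second MDP, its probability is at least $3/4-K2^{1-n}\ge1/2$. It has the same probability in the first, because the MDPs differ only at $n+1$. On this event, $J_{\pi_k}(\bar x)\le2^{1-n}\le1/4$ for every $k$.
\end{proof}

\subsection{Safe Policy Design}\label{sec:design}
We rescale the rewards by setting $\bar r=r/(2B)$ and $V_\pi=\frac12+J_\pi/(2B)$. Then $V_\pi\in[0,1]$, and $V_\pi=\frac12$ at terminal states.

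Suppose that, for any pair $z$ and any $f:\cX\to[0,1]$, we can ask for a nonempty closed interval $I_z(f)\subseteq[0,1]$ that is meant to contain $P_zf$. We call $f$ a \emph{query} to $z$.

A \emph{plan} at $x$ is a policy started at $x$, together with a \emph{label} $(\ell,u,v)\in[0,1]^3$. Here $\ell$ is an optimistic risk, $u$ is a certified risk and $v$ is an optimistic value. We build finite sets of plans $M_h(x)$ for $h=0,\dots,d$. At a terminal state there is a single plan, with label $(1,1,\frac12)$ on $U$ and $(0,0,\frac12)$ on $E$. For $x\in H$, the set $M_0(x)$ contains only the \emph{default plan}, which is $\pi^S$ with label $(0,0,1)$. For $h\ge1$ we take three steps.

\emph{Step 1: candidates.} For $\lambda\ge0$, select at each $y\in\cX$ the plan of $M_{h-1}(y)$ that maximizes $v-\lambda\ell$, with ties resolved in favor of the smallest $\ell$. Denote its label by $(\ell^\lambda(y),u^\lambda(y),v^\lambda(y))$. The \emph{candidate} $c=(a,\lambda)$ at $x\in H$ takes action $a$ and then follows the plan selected at the next state. With $z=(x,a)$, it is assigned the triple
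\begin{equation}\label{eq:cand}
\ell_c=\min I_z(\ell^\lambda),\qquad u_c=\max I_z(u^\lambda),\qquad v_c=\bar r(z)+\max I_z(v^\lambda).
\end{equation}
We keep one candidate for each distinct triple.

\emph{Step 2: mixtures.} For each $b\in\{0,\frac1K,\dots,1\}$ with $b\le p(x)$, solve the linear program
\begin{equation}\label{eq:lp}
\max_\alpha\ \sum_c\alpha_cv_c\qquad\text{s.t.}\qquad b\le\sum_c\alpha_c\ell_c\le b+\frac1K
\end{equation}
over probability vectors $\alpha$ on the candidates at $x$. Ties are resolved by a fixed rule that depends only on the set of triples.

\emph{Step 3: switching.} For each feasible $b$, with solution $\alpha$, put
\[
\bar u=\sum_c\alpha_cu_c,\qquad u=\min\{\bar u,p(x)\},\qquad\theta=1-u/\bar u,
\]
where $\theta=0$ if $\bar u=0$. Add the following plan to $M_h(x)$. With probability $\theta$ it \emph{switches} to $\pi^S$ for the rest of the episode. Otherwise it draws a candidate from $\alpha$ and follows it. Its label is $(b,u,v)$, where $v$ is the point of $[0,1]$ nearest to $\sum_c\alpha_cv_c$. If no $b$ is feasible, $M_h(x)$ contains only the default plan.

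We call this whole computation a \emph{pass}. Its \emph{output} is a plan of $M_d(\bar x)$ with the largest $v$. A pass is \emph{valid} if $P_zf\in I_z(f)$ for all its queries.

Each $M_h(y)$ has at most $K+1$ plans, and their values of $\ell$ are distinct. Since $\ell^\lambda(y)$ is nonincreasing in $\lambda$, Step~1 produces at most $dK+1$ different selections. They are found by trying $\lambda=0$ and the nonnegative slopes between two points $(\ell,v)$ of the same set $M_{h-1}(y)$. A pass therefore takes polynomially many operations and puts at most $3d(dK+1)$ queries to each pair.

\begin{lem}\label{lem:valid}
Suppose that Assumption~\ref{as:safe} holds and that a pass is valid. Let $x\in H$ and $0\le h\le d$.
\begin{enumerate}[i)]
\item Every plan in $M_h(x)$ has risk at most $u$, satisfies $\ell\le u\le p(x)$, and belongs to $\Pi(x)$.
\item Under Assumption~\ref{as:B}, for every $\pi\in\Pi(x)$ some plan in $M_h(x)$ has $\ell\le S_\pi(x)$ and $v\ge V_\pi(x)$. If $h\ge1$, every plan in $M_h(x)$ comes from a solution of \eqref{eq:lp} and satisfies $v\le\sum_c\alpha_cv_c$.
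\end{enumerate}
\end{lem}
\begin{proof}
We use induction on $h$. The inequalities are immediate for default and terminal plans.

Proof of claim i): A candidate has risk at most $P_zu^\lambda\le u_c$. Since $\pi^S$ has risk zero, the plan of Step~3 has risk at most $(1-\theta)\bar u=u\le p(x)$. Moreover $\ell_c\le P_z\ell^\lambda\le P_zu^\lambda\le u_c$, so $b\le\min\{\bar u,p(x)\}=u$.

Now run the plan. Condition on the history up to $X_t\in H$ and on the internal random choices made before time $t$. The continuation is either $\pi^S$ or a plan at $X_t$, so its risk is at most $p(X_t)$. Averaging over the internal choices shows that the plan is in $\Pi(x)$.

Proof of claim ii): After any first transition $(a,y)$ of positive probability, either $y$ is terminal or the continuation $\pi_{a,y}$ of $\pi$ lies in $\Pi(y)$. By the induction hypothesis and the selection rule,
\[
v^\lambda(y)-\lambda\ell^\lambda(y)\ge V_{\pi_{a,y}}(y)-\lambda S_{\pi_{a,y}}(y).
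\]
Add $\bar r(x,a)$, average over $(a,y)$ and use validity. This gives
\begin{equation}\label{eq:dual}
\max_c\,(v_c-\lambda\ell_c)\ge V_\pi(x)-\lambda S_\pi(x)\qquad\text{for all }\lambda\ge0.
\end{equation}
We claim that some probability vector $\alpha$ has $\sum_c\alpha_c\ell_c\le S_\pi(x)$ and $\sum_c\alpha_cv_c\ge V_\pi(x)$. If not, strict separation gives $\lambda_1,\lambda_2\ge0$ with $\lambda_2V_\pi(x)-\lambda_1S_\pi(x)>\max_c(\lambda_2v_c-\lambda_1\ell_c)$. A small increase of $\lambda_2$ preserves this inequality, so we may take $\lambda_2>0$, which contradicts \eqref{eq:dual}.

This $\alpha$ is feasible in \eqref{eq:lp} for $b=\lfloor K\sum_c\alpha_c\ell_c\rfloor/K\le S_\pi(x)\le p(x)$. Since $V_\pi(x)\le1$, the plan built for this $b$ has $v\ge V_\pi(x)$. Taking $\pi=\pi^S$ shows that some $b$ is always feasible.

Finally, let $\underline V(x)=\inf_\pi V_\pi(x)\in[0,1]$, with the infimum over all policies. By induction, every plan at $x$ has $v\ge\underline V(x)$, because $v_c\ge\bar r(z)+P_z\underline V\ge\underline V(x)$. In particular $\sum_c\alpha_cv_c\ge0$, so projecting this number onto $[0,1]$ does not increase it.
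\end{proof}

A plan may switch at any step, and an uncertain transition raises $u$ at all the steps before it. The next lemma shows that the resulting loss nevertheless does not grow with the length of the episode.

\begin{lem}\label{lem:episode}
Suppose that Assumptions~\ref{as:safe}--\ref{as:B} hold and that a pass is valid. Let $\epsilon_z\ge K^{-1/2}$ be numbers such that, for every query $f$ to $z$,
\begin{equation}\label{eq:length}
\operatorname{length}I_z(f)\le2\sigma_z(f)\epsilon_z+6\epsilon_z^2.
\end{equation}
Let $\pi$ be the output of the pass, and let $q(z)$ be the probability that $\pi$ uses the pair $z$. Then
\[
J^*-J_\pi(\bar x)\le612\,B\sqrt\gamma,\qquad\text{where }\ \gamma=\frac1{p_*}\sum_zq(z)\epsilon_z^2.
\]
\end{lem}
\begin{proof}
We may assume that $\gamma\le1$, since the left side is at most $2B$.

\emph{Notation.} Run $\pi$, and let $\nu\le\tau$ be the first time at which the state is terminal or the plan switches. For $t\le\nu$, the current plan lies in $M_{d-t}(X_t)$. Since $\tau\le d$, it is not a default plan. Let $(\ell_t,u_t,v_t)$ be its label, and let $\bar u_t$ and $\theta_t$ be the quantities of Step~3, with $\theta_t=0$ at a terminal state. For $t>\nu$, set all of these to zero.

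Let $\cF_t$ contain everything up to the arrival at $X_t$, but not the switching decision at time $t$. Let $\Ex_t$ denote expectation given $\cF_t$ and that decision.

For $t<\nu$, let $z_t=(X_t,A_t)$ and $\epsilon_t=\epsilon_{z_t}$. For $g\in\{\ell,u,v\}$, let $\sigma_t(g)=\sigma_{z_t}(g^\lambda)$, where $g^\lambda$ is the query of the candidate drawn at time $t$. Put
\[
s_t=\sqrt{\sigma_t(\ell)^2+\sigma_t(u)^2},\qquad e_t=2s_t\epsilon_t+7\epsilon_t^2,\qquad e'_t=2\sigma_t(v)\epsilon_t+7\epsilon_t^2,
\]
and let $e_t=e'_t=0$ for $t\ge\nu$. Validity, \eqref{eq:cand}, \eqref{eq:lp}, \eqref{eq:length} and Lemma~\ref{lem:valid} give, on $\{t<\nu\}$,
\begin{align}
&\ell_t\le\Ex_t\ell_{t+1}\le\ell_t+\Ex_te_t,\label{eq:l}\\
&\max\{u_t,\Ex_tu_{t+1}\}\le\bar u_t\le\Ex_t[u_{t+1}+e_t],\label{eq:u}\\
&v_t\le\Ex_t[\bar r(z_t)+v_{t+1}+e'_t].\label{eq:v}
\end{align}
In \eqref{eq:l} we used $1/K\le\epsilon_t^2$. Define nondecreasing weights and total errors by
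\[
\beta_t=\max_{i\le t\wedge\tau}\frac1{p(X_i)}\le\frac1{p_*},\qquad W=\Ex\sum_t\beta_te_t,\qquad W'=\Ex\sum_te'_t.
\]

\emph{Probability of a switch.} Let $\Delta_t=u_t-\ell_t\ge0$. On $\{t\le\nu,\ t<\tau\}$ we have $\Delta_t+\theta_t\ell_t=(1-\theta_t)(\bar u_t-\ell_t)$, and $1-\theta_t$ is the probability of $\{t<\nu\}$ given $\cF_t$. Hence \eqref{eq:l} and \eqref{eq:u} give $\Delta_t+\theta_t\ell_t\le\Ex[\Delta_{t+1}+2e_t\mid\cF_t]$. Outside this event the left side is zero. Since $\beta_t\le\beta_{t+1}$, for all $t$,
\begin{equation}\label{eq:gap}
\beta_t\Delta_t+\beta_t\theta_t\ell_t\le\Ex[\beta_{t+1}\Delta_{t+1}+2\beta_te_t\mid\cF_t].
\end{equation}
Summing over $t$ yields $\Ex\sum_t\beta_t\theta_t\ell_t\le2W$. Let $\xi$ be the first time with $\beta_t\Delta_t\ge1/2$. Summing \eqref{eq:gap} over $t\ge\xi$ yields $\Pb[\xi<\infty]\le4W$.

If $\theta_t>0$, then $u_t=p(X_t)$, and so $\beta_tu_t\ge1$. If in addition $t<\xi$, then $\beta_t\ell_t>1/2$. Therefore
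\begin{equation}\label{eq:switch}
\Pb[\nu<\tau]\le\Pb[\xi<\infty]+\Ex\sum_{t<\xi}\theta_t\le8W.
\end{equation}

\emph{Sums of variances.} By \eqref{eq:l}--\eqref{eq:v}, each $g\in\{\ell,u,v\}$ satisfies $g_t\le\Ex_t[g_{t+1}+\phi_t]$ on $\{t<\nu\}$, where $\phi_t$ is $0$, $e_t$ and $|\bar r(z_t)|+e'_t$, respectively. Labels lie in $[0,1]$, so $(\Ex_tg_{t+1})^2\ge g_t^2-2\Ex_t\phi_t$. By the law of total variance,
\[
\Ex_t\sigma_t(g)^2\le\Ex_tg_{t+1}^2-(\Ex_tg_{t+1})^2\le\Ex_t[g_{t+1}^2-g_t^2+2\phi_t].
\]
Thus, for any $(\cF_t)$-stopping time $\zeta$,
\begin{equation}\label{eq:var}
\Ex\sum_{\zeta\le t<\nu}\sigma_t(g)^2\le\Ex\big[g_\nu^2\one\{\zeta\le\nu\}\big]+2\,\Ex\sum_{\zeta\le t<\nu}\phi_t.
\end{equation}

By \eqref{eq:u} and $u_t=(1-\theta_t)\bar u_t$, the process $(u_t)$ is an $(\cF_t)$-supermartingale with values in $[0,1]$. The maximal inequality gives, on $\{\zeta\le\nu\}$,
\[
\Ex[\ell_\nu^2\mid\cF_\zeta]\le\Ex[u_\nu^2\mid\cF_\zeta]\le\int_0^12y\,\Pb\Big[\sup_{t\ge\zeta}u_t\ge y\Bigm|\cF_\zeta\Big]dy\le2u_\zeta.
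\]
For $y\in(0,1/p_*]$, let $\zeta$ be the first time with $\beta_t\ge y$. Then $u_\zeta\le p(X_\zeta)\le1/y$. Adding \eqref{eq:var} for $g=\ell$ and $g=u$, we obtain
\[
\Ex\sum_{t<\nu}\one\{\beta_t\ge y\}s_t^2\le\frac4y+2\,\Ex\sum_{t<\nu}\one\{\beta_t\ge y\}e_t.
\]
Integration against $2y\,dy$ over $(0,1/p_*]$ gives the first inequality below. The second is \eqref{eq:var} with $g=v$ and $\zeta=0$, since $\Ex\sum_{t<\nu}|\bar r(z_t)|\le1/2$:
\[
\Ex\sum_{t<\nu}\beta_t^2s_t^2\le\frac{8+2W}{p_*},\qquad\Ex\sum_{t<\nu}\sigma_t(v)^2\le2+2W'.
\]

\emph{Conclusion.} No pair is used twice, so $\Ex\sum_{t<\nu}\epsilon_t^2\le p_*\gamma$. By the Cauchy--Schwarz inequality, both $Y=W$ and $Y=W'$ satisfy
\[
Y\le2\sqrt{\gamma(8+2Y)}+7\gamma\le2\sqrt{8\gamma}+Y/2+11\gamma.
\]
As $\gamma\le1$, it follows that $W,W'\le34\sqrt\gamma$. Lemma~\ref{lem:valid} and \eqref{eq:v} give
\[
\frac12+\frac{J^*}{2B}\le v_0\le\Ex\Big[\sum_{t<\nu}\bar r(z_t)+v_\nu\Big]+W',
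\qquad\text{while}\qquad
V_\pi(\bar x)=\Ex\Big[\sum_{t<\nu}\bar r(z_t)+V_{\pi^S}(X_\nu)\Big].
\]
Since $v_\nu-V_{\pi^S}(X_\nu)\le\one\{\nu<\tau\}$, inequality \eqref{eq:switch} yields $J^*-J_\pi(\bar x)\le2B(8W+W')\le612B\sqrt\gamma$.
\end{proof}

\subsection{$p$-Safe Learning Algorithm (Algorithm \ref{alg})}
It remains to supply the intervals. The queries depend on the data, and intervals that hold for all functions at once would cost a factor of up to $\sqrt{|\cX|}$. We therefore start with narrow intervals and widen them only when held-out data do not confirm them.

Consider a sample of $n\ge2$ independent draws from $P(x,a,\cdot)$, let $z=(x,a)$, and let $f:\cX\to[0,1]$. Let $\hat\mu$ be the sample mean of $f$ and $\hat\sigma^2$ its unbiased sample variance. For $\eta\ge0$, define
\[
I(f;\eta)=\big[\hat\mu-\hat\sigma\eta-2\eta^2,\ \hat\mu+\hat\sigma\eta+2\eta^2\big]\cap[0,1].
\]
The sample is \emph{$\eta$-accurate for $f$} if
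\[
|\hat\mu-P_zf|\le\sigma_z(f)\eta+\eta^2\qquad\text{and}\qquad|\hat\sigma-\sigma_z(f)|\le\eta.
\]
Increasing $\eta$ preserves accuracy and enlarges the interval.

\begin{lem}\label{lem:conc}
For a fixed $f$, the following hold.
\begin{enumerate}[i)]
\item The sample is $\eta$-accurate with probability at least $1-4e^{-n\eta^2/4}$.
\item If it is $\eta$-accurate, then $I(f;\eta)$ contains $P_zf$ and has length at most $2\sigma_z(f)\eta+6\eta^2$.
\item If two samples, with intervals $I$ and $I'$, are both $\eta$-accurate, then $I'(f;\eta)\subseteq I(f;3\eta)$.
\end{enumerate}
\end{lem}
\begin{proof}
By Theorems 3 and 10 of \cite{MP}, for $t>0$ each of the inequalities
\[
|\hat\mu-P_zf|\le\sigma_z(f)\sqrt{\frac{2t}n}+\frac t{3n},\qquad|\hat\sigma-\sigma_z(f)|\le\sqrt{\frac{2t}{n-1}}
\]
fails with probability at most $2e^{-t}$. Taking $t=n\eta^2/4$ proves i). Claim ii) follows from the definitions. By ii), every point of $I'(f;\eta)$ is within $2\sigma_z(f)\eta+6\eta^2$ of $P_zf$. It is therefore within $3\sigma_z(f)\eta+7\eta^2\le3\hat\sigma\eta+10\eta^2$ of $\hat\mu$, which proves iii).
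\end{proof}

We use the parameters
\[
m=\lceil\log_2K\rceil,\qquad G=2ZK,\qquad L=\lceil40m\log G+4\log(1/w)\rceil,\qquad n_j=2^jL.
\]
Note that $G\ge4$ and $e^{-L/4}\le wG^{-10m}$.

Each pair $z$ has a \emph{training list} and a \emph{test list} of observed next states. Let $N_k(z)$ and $N'_k(z)$ be their lengths before episode $k$. For $1\le j\le m$, \emph{block} $(z,j)$ of a list consists of its entries $n_j+1,\dots,2n_j$. Different blocks are disjoint. The \emph{stage} $j_z$ is the largest $j\in\{1,\dots,m\}$ with $16n_j\le N_k(z)$, or $0$ if there is none. Each pair also has a \emph{radius} $\eta_z$.

At stage $0$, a query is answered by $I_z(f)=[0,1]$. At stage $j\ge1$, it is answered by $I_z(f)=I(f;\eta_z)$, computed from training block $(z,j)$. After a pass, a pair at stage $j\ge1$ \emph{fails} if one of its queries violates
\begin{equation}\label{eq:check}
I'(f;2^{-j/2})\subseteq I_z(f),
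\end{equation}
where $I'$ is computed from test block $(z,j)$.

\begin{algorithm}[ht]
\caption{RL with $p$-safety at every instant}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $p(\cdot)$, $\bar x$, $K$, $w$, $B$, the rewards and the safe actions
\State \textbf{Initialize:} empty lists, and $j_z=0$, $\eta_z=1$ for all $z$
\For{episodes $k=1,\dots,K$}
\State Update the stages, and set $\eta_z\leftarrow2^{-j_z/2}$ for each $z$ whose stage has increased
\State If $N'_k(z)<2n_{j_z}$ for some $z$ with $j_z\ge1$, use $\pi^S$ in all remaining episodes and stop planning\label{line:fallback}
\Repeat
\State Carry out a pass (Section~\ref{sec:design})
\State Set $\eta_z\leftarrow\sqrt2\,\eta_z$ for every pair $z$ that fails
\Until{no pair fails}
\State Let $\pi_k$ be the output of the last pass
\State Toss a fair coin to declare episode $k$ a training episode or a test episode
\State Run $\pi_k$ from $\bar x$, and append each observed transition to the list of that type
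\EndFor
\end{algorithmic}
\end{algorithm}

A pair with $\eta_z=1$ cannot fail, since then $I_z(f)=[0,1]$. So a pair fails at most $j\le m$ times at stage $j$, and there are at most $K+Zm^2\le G^2$ passes in all. Each pass puts at most $3d(dK+1)\le G^2$ queries to each pair. In particular, the number of arithmetic operations is polynomial in $|\cX|$, $|\cA|$ and $K$.

For the analysis, we draw all the lists in advance as independent infinite i.i.d.\ sequences. The $i$-th use of $z$ in training episodes reads the $i$-th entry of its training list, and likewise for test episodes. We also draw in advance an independent seed for each episode, which determines its coin and the random choices of its policy. This does not change the law of the process.

\begin{lem}\label{lem:test}
With probability at least $1-w/4$, every test block $(z,j)$ is $2^{-j/2}$-accurate for all the queries put to $z$ at stage $j$.
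\end{lem}
\begin{proof}
Consider the \emph{ideal run}, which omits line~\ref{line:fallback} and reads the test blocks directly from the infinite lists. The passes of the actual run form an initial segment of those of the ideal run, so it suffices to treat the latter. In the ideal run, the trajectories of test episodes play no role. Its passes are determined by the training lists, the seeds and the record of which pairs fail in which passes.

Fix $(z,j)$ and a set $F\subseteq\{1,\dots,G^2\}$ with $|F|\le m$. The \emph{$F$-run} is the ideal run with one change: while $z$ is at stage $j$, it is declared to fail in the $i$-th pass exactly when $i\in F$ and $\eta_z<1$. The queries of the $F$-run do not depend on test block $(z,j)$, and at most $G^4$ of them are put to $z$. By Lemma~\ref{lem:conc}, this block is $2^{-j/2}$-accurate for all of them, except with probability $4G^4e^{-L/4}$.

There are $Zm\le G$ blocks and at most $(G^2+1)^m\le G^{3m}$ sets $F$. The total exceptional probability is at most $G^{3m+6}e^{-L/4}\le w/4$. Finally, the ideal run coincides with the $F$-run when $F$ is the set of passes in which $z$ actually fails at stage $j$.
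\end{proof}

We can now prove the first main result.

\begin{thm}\label{thm:safe}
Under Assumption~\ref{as:safe}, with probability at least $1-w/4$, all the policies $\pi_1,\dots,\pi_K$ of Algorithm~\ref{alg} are $p$-safe at every instant.
\end{thm}
\begin{proof}
Work on the event of Lemma~\ref{lem:test}. If no pair fails in a pass, then Lemma~\ref{lem:conc} and \eqref{eq:check} give $P_zf\in I'(f;2^{-j_z/2})\subseteq I_z(f)$ for every query with $j_z\ge1$. The inclusion $P_zf\in I_z(f)$ is trivial at stage $0$. Thus each $\pi_k$ is either $\pi^S$ or the output of a valid pass, and Lemma~\ref{lem:valid} applies.
\end{proof}

To bound the regret, we must show that the radii do not grow too much. An individual training block may be overfitted by the queries. The next lemma shows that this cannot happen to many blocks at once. Let $\rho_{z,j}$ be the least $\eta\ge0$ such that training block $(z,j)$ is $\eta$-accurate for all the queries put to $z$ at stage $j$. If there are no such queries, then $\rho_{z,j}=0$.

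\begin{lem}\label{lem:train}
Under Assumption~\ref{as:tau}, with probability at least $1-w/4$,
\[
\sum_z\sum_{j=1}^mn_j\rho_{z,j}^2\le2ZmL.
\]
\end{lem}
\begin{proof}
Call $(j_z,\eta_z)_z$ a \emph{configuration}. A pass is determined by its configuration and the training blocks. A \emph{chain} is a sequence of configurations that starts from the initial one and proceeds by moves of two kinds. A move either raises one stage by one and resets the corresponding radius, or multiplies one radius smaller than $1$ by $\sqrt2$. The configurations of any run lie on a chain. A chain has at most $2Zm^2$ moves, and hence at most $G^2$ configurations. There are at most $(2Z+1)^{2Zm^2}\le G^{2Zm^2}$ chains.

Fix a chain, and carry out a pass for each of its configurations. Let $D_{z,j}$ be the quantity $n_j\rho_{z,j}^2$ defined from these passes.

For a fixed configuration, we claim that the set of labels of $M_h(x)$ depends only on the training blocks at $x$ and at the states reachable from $x$. This follows by induction on $h$. Indeed, the entries of a block of $z=(x,a)$ lie in the support of $P(x,a,\cdot)$. So the triple \eqref{eq:cand} depends only on that block, on $\lambda$, and on the sets of labels of $M_{h-1}(y)$ for $y$ in the support. The labels of $M_h(x)$ are in turn a function of the set of these triples.

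It follows that the set of queries to $z$, restricted to the support of $P(x,a,\cdot)$, depends only on the blocks at states reachable from $x$ in one or more steps. The graph has no cycle, so $x$ is not one of these states. Order the blocks so that those at $y$ precede those at $x$ whenever $y\ne x$ is reachable from $x$. Given the earlier blocks, block $(z,j)$ is an i.i.d.\ sample that faces at most $G^4$ fixed restricted queries. Moreover, $D_{z,j}$ is determined by this block and the earlier ones. Lemma~\ref{lem:conc} gives $\Pb[D_{z,j}>t\mid\text{earlier blocks}]\le4G^4e^{-t/4}$, and therefore
\[
\Ex\big[e^{D_{z,j}/8}\mid\text{earlier blocks}\big]\le1+4G^4\le G^6.
\]
Hence $\Ex\exp(\frac18\sum_{z,j}D_{z,j})\le G^{6Zm}$. By Markov's inequality and a union bound, the probability that $\sum_{z,j}D_{z,j}>2ZmL$ for some chain is at most
\[
G^{2Zm^2+6Zm}e^{-ZmL/4}\le\big(G^{8m}e^{-L/4}\big)^{Zm}\le w/4.
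\]
For a chain that contains the configurations of the actual run, $n_j\rho_{z,j}^2\le D_{z,j}$ for all $(z,j)$.
\end{proof}

The second main result follows.

\begin{thm}\label{thm:regret}
Let Assumptions~\ref{as:safe}--\ref{as:B} hold. For every safety level $p(\cdot)$ and every $K\ge2$, with probability at least $1-w$, all the policies of Algorithm~\ref{alg} are $p$-safe at every instant and
\[
\mathcal R(K)\le C\,B\sqrt{\frac{|H||\cA|K\,mL}{p_*}}.
\]
Here $C\le6\cdot10^4$ is an absolute constant, and $mL=O\big(\log^3(|H||\cA|K/w)\big)$.
\end{thm}
\begin{proof}
\emph{Counts.} Let $q_k(z)$ be the probability that $\pi_k$ uses $z$, and let $\Lambda_k(z)=\sum_{i<k}q_i(z)$. Given the earlier episodes, the increment $\chi$ of $N_k(z)$ is a Bernoulli variable with mean $q_k(z)/2$, and the same holds for $N'_k(z)$. Such a variable satisfies $\Ex e^{-\chi}\le e^{-q_k(z)/4}$ and $\Ex e^{\chi}\le e^{q_k(z)}$. Apply the maximal inequality to the corresponding exponential supermartingales, stopped if line~\ref{line:fallback} is triggered. Except with probability $3Ze^{-L}\le w/4$, for all $z$ and all $k\le K+1$ up to and including that time,
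\begin{equation}\label{eq:counts}
\min\{N_k(z),N'_k(z)\}\ge\Lambda_k(z)/4-L,\qquad N_k(z)\le\Lambda_k(z)+L.
\end{equation}
Work on this event and on the events of Lemmas~\ref{lem:test} and~\ref{lem:train}.

At stage $j\ge1$, \eqref{eq:counts} gives $N'_k(z)\ge4n_j-5L/4\ge2n_j$. So line~\ref{line:fallback} is never triggered. As in the proof of Theorem~\ref{thm:safe}, every $\pi_k$ is the output of a valid pass and is $p$-safe at every instant.

Since $N_k(z)\le K$, every stage that occurs satisfies $2^j\le K$ and $j<m$. If $k$ is the last episode in which $z$ is at stage $j\ge0$, then $N_{k+1}(z)\le32n_j$. By \eqref{eq:counts},
\begin{equation}\label{eq:visits}
\sum_{k:\ z\text{ is at stage }j}q_k(z)\le128n_j+4L\le132n_j.
\end{equation}

\emph{Radii.} Fix $z$ and $j\ge1$, and let $\bar\rho=\max\{\rho_{z,j},2^{-j/2}\}$. Both blocks $(z,j)$ are $\bar\rho$-accurate for all their queries. By Lemma~\ref{lem:conc}, $z$ cannot fail at stage $j$ once $\eta_z\ge3\bar\rho$. Throughout this stage, therefore,
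\[
\eta_z\le\epsilon_{z,j}:=3\sqrt2\,\bar\rho.
\]
By Lemma~\ref{lem:conc} again, \eqref{eq:length} holds with $\epsilon_z=\epsilon_{z,j}$, and $\epsilon_{z,j}\ge K^{-1/2}$ if the stage occurs. At stage $0$, \eqref{eq:length} holds with $\epsilon_{z,0}=1$.

\emph{Summation.} Let $j_z(k)$ be the stage of $z$ in episode $k$. By \eqref{eq:visits} and Lemma~\ref{lem:train},
\[
\sum_{k,z}q_k(z)\,\epsilon_{z,j_z(k)}^2\le132\Big(ZL+18\sum_z\sum_{j=1}^m(n_j\rho_{z,j}^2+L)\Big)\le7260\,ZmL.
\]
Lemma~\ref{lem:episode} and the Cauchy--Schwarz inequality give $\mathcal R(K)\le612B\sqrt{7260\,KZmL/p_*}$.
\end{proof}

By Remark~\ref{rem:special}, Theorem~\ref{thm:regret} also bounds the regret for the problem of \cite{MWB}. Unlike the policies used there, ours have a finite memory, namely the current plan. The theorem extends to MDPs with cycles, at the cost of one more factor.

\begin{cor}\label{cor:cycles}
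Replace Assumption~\ref{as:tau} by $\Ex^x_\pi\tau\le T$ for all $x$ and $\pi$, where $T$ is a known integer. Then there is an algorithm which, with probability at least $1-w$, is $p$-safe at every instant of every episode and has regret $\tilde O\big(B\sqrt{T|H||\cA|K/p_*}\big)$.
\end{cor}
\begin{proof}
Let $n=2Tm$. Markov's inequality, applied every $2T$ steps, gives $\Pb^x_\pi[\tau>n]\le2^{-m}\le1/K$. Form the MDP with taboo states $(x,t)$ for $x\in H$ and $0\le t<n$, with levels $p(x,t)=p(x)$, and with the states $(x,n)$ added to the target set. It satisfies Assumptions~\ref{as:safe}--\ref{as:B}. Run Algorithm~\ref{alg} on it, and follow $\pi^S$ from time $n$ on.

Since $\pi^S$ has risk zero, the conditional risks of these policies are the same in both MDPs. Every policy in $\Pi(\bar x)$ remains $p$-safe at every instant after truncation, because truncation only removes visits to $U$. Truncation changes the value of any policy by at most $B/K$. So the regret is at most $2B$ plus the bound of Theorem~\ref{thm:regret} for $n|H|$ taboo states.
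\end{proof}

\subsection{Optimality of the Regret Bound}
We adapt the standard change-of-measure argument for bandits \cite{Auer}.

\begin{thm}\label{thm:lower}
Let $|H|\ge2$ and $|\cA|\ge3$, and let $p(\cdot)$ be any safety level with $p(\bar x)=p_*\le1/2$. For every $B$, every $K$ and every algorithm, there is an MDP satisfying Assumptions~\ref{as:safe}--\ref{as:B} in which, with probability at least $1/3$, either $S_{\pi_k}(\bar x)>p_*$ for some $k$, or
\[
\mathcal R(K)\ge\frac B{512}\min\bigg\{K,\sqrt{\frac{|H||\cA|K}{p_*}}\bigg\}.
\]
\end{thm}
\begin{proof}
Let $n=|H|-1$, $n'=|\cA|-1$ and $\varepsilon=\frac1{16}\min\{1,\sqrt{Z/(p_*K)}\}$. From $\bar x$, every action has reward $0$ and leads to one of the other $n$ taboo states, chosen uniformly. At such a state $x$, the safe action has reward $0$ and leads to $E$. The other $n'$ actions are called risky. They have reward $B$ and end the episode. One of them, $a_x$, leads to $U$ with probability $p_*$, and the others do so with probability $(1+\varepsilon)p_*$. Always choosing $a_x$ is $p$-safe at every instant, so $J^*=B$.

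Let $g_k$ be the probability that $\pi_k$ chooses the action $a_{X_1}$ at time $1$, and let $g'_k$ be the probability that it chooses another risky action. If $S_{\pi_k}(\bar x)\le p_*$, then $g_k+(1+\varepsilon)g'_k\le1$, and so
\begin{equation}\label{eq:lb}
J^*-J_{\pi_k}(\bar x)=B(1-g_k-g'_k)\ge\frac{B\varepsilon}2(1-g_k).
\end{equation}

Draw the actions $a_x$ independently and uniformly. Fix $x$ and the actions $a_y$ for $y\ne x$. Let $\Ex_a$ refer to the MDP with $a_x=a$. Let $\Ex_0$ refer to the MDP in which all risky actions at $x$ lead to $U$ with probability $(1+\varepsilon)p_*$. If $N_a$ is the total number of uses of $(x,a)$, the relative entropy of the law of the run under $\Ex_0$ with respect to its law under $\Ex_a$ is at most
\[
\Ex_0N_a\cdot\frac{(\varepsilon p_*)^2}{p_*(1-p_*)}\le2p_*\varepsilon^2\,\Ex_0N_a.
\]
Write $\pi_k(a|x)=\Pb_{\pi_k}[A_1=a\mid X_1=x]$. Pinsker's inequality gives
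\[
\Ex_a\pi_k(a|x)\le\Ex_0\pi_k(a|x)+\sqrt{p_*\varepsilon^2\,\Ex_0N_a}.
\]
We have $\sum_a\Ex_0N_a\le K/n$ and $nn'\ge Z/4$. Averaging over the risky actions, we obtain
\[
\frac1{n'}\sum_a\Ex_a\pi_k(a|x)\le\frac1{n'}+\sqrt{\frac{p_*\varepsilon^2K}{nn'}}\le\frac12+\frac18.
\]
Since $g_k=\frac1n\sum_x\pi_k(a_x|x)$, some choice of the actions $a_x$ has $\Ex\sum_kg_k\le5K/8$. By Markov's inequality, $\sum_kg_k<15K/16$ with probability at least $1/3$. On this event, if all the policies are safe at $\bar x$, then \eqref{eq:lb} gives $\mathcal R(K)\ge B\varepsilon K/32$.
\end{proof}

The regret never exceeds $2BK$. Hence, for $w<1/3$ and under the conditions of Theorem~\ref{thm:lower}, the minimax regret is $B\min\{K,\sqrt{|H||\cA|K/p_*}\}$ up to logarithmic factors, for every $K$. This covers both a constant safety level and the constraint of \cite{MWB}.

\section{Illustrating Example}\label{sec:example}
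We compare the two notions of safety on the MDP of \cite{MWB}, where $H=\{1,2,3\}$, $U=\{4\}$, $E=\{5\}$ and $\bar x=1$. Its transitions and rewards are as follows.
\begin{center}
\begin{tabular}{c|lc|lc}
state & action 1 & reward & action 2 & reward\\\hline
1 & to 2 (0.9), to 3 (0.1) & 1 & to 2 (0.1), to 3 (0.9) & 1\\
2 & to 4 (0.8), to 5 (0.2) & 2 & to 3 (0.2), to 5 (0.8) & 1\\
3 & to 4 (0.8), to 5 (0.2) & 4 & to 5 (1) & 1
\end{tabular}
\end{center}
Under the constraint $S_\pi(1)\le0.5$, the optimal policy reported in \cite{MWB} has value $3.96875$. It reaches state $3$ with probability $5/8$ and always takes action $1$ there. So in five episodes out of eight, the process arrives at a state where its risk is $0.8$.

Now let $p\equiv0.5$. At state $3$, action $1$ can have probability at most $5/8$, which gives the value $23/8$. At state $2$, action $2$ then has risk $0.1$ and value $1.575$. The best admissible choice there takes action $1$ with probability $4/7$, and its value is about $1.818$. Taking action $2$ at state $1$ gives $J^*\approx3.769$, with risk exactly $0.5$ at all three states. In this example, safety at every instant lowers the optimal value by about five percent.

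\section{Conclusion and Future Work}\label{sec:conclusion}
We have strengthened the safety theorem of \cite{MWB} from the start of each episode to every instant, with no additional assumption. The same algorithm attains the minimax regret up to logarithms, both for the stronger constraint and for the original one. A strictly safe baseline policy alone does not allow such a result.

Several questions remain. We have not optimized the constant or the logarithms in Theorem~\ref{thm:regret}. We do not know whether the factor $\sqrt T$ in Corollary~\ref{cor:cycles} is necessary for MDPs with cycles. It would also be useful to treat large state spaces through function approximation.

\end{document}
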